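# Projected Das–Debata Iterates without Uniform Convexity: Counterexamples and Renorming Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi and Tamura proved that, in a uniformly convex Banach space, the metric projections of the Das–Debata iterates of two nonexpansive mappings onto their nonempty common fixed point set converge strongly. We show that this fails for an equivalent norm on $\ell_2$ which is locally uniformly convex, weakly uniformly convex and uniformly smooth and satisfies Opial's condition. On the other hand, every separable reflexive space has an equivalent norm for which their theorem holds. This norm satisfies the locally uniform Opial condition, and for coefficients bounded away from $0$ and $1$ the iterates converge weakly to the limit of their projections. Finally, the form of the theorem for Fejér monotone sequences and weakly compact convex sets holds in some equivalent strictly convex norm on a separable Banach space if and only if the space contains no copy of $c_0$.

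## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Banach space $E$, and let $S,T:C\to C$ be nonexpansive, that is, $1$-Lipschitz. Assume that the set $F=F(S)\cap F(T)$ of their common fixed points is nonempty. The iteration of Das and Debata [4] starts from $x_1\in C$ and puts
$$x_{n+1}=\alpha_nS[\beta_nTx_n+(1-\beta_n)x_n]+(1-\alpha_n)x_n,\tag{1.1}$$
with $\alpha_n,\beta_n\in[0,1]$. Write $P$ for the metric projection onto $F$. Takahashi and Tamura [15, Theorems 4.4, 3.3 and 4.5] obtained three results:

- **(A)** If $E$ is uniformly convex, then $\{Px_n\}$ converges strongly.
- **(B)** If moreover $E$ satisfies Opial's condition or has a Fréchet differentiable norm, and $\alpha_n,\beta_n\in[a,b]\subset(0,1)$, then $\{x_n\}$ converges weakly to a point of $F$.
- **(C)** If moreover $E$ is a Hilbert space, then the two limits coincide.

Statements of type (A) go back, in Hilbert space, to Baillon and Brezis [2]. Recently Sipoş [14] gave quantitative versions in uniformly convex metric spaces, and Arakcheev and Bauschke [1] studied projections of more general sequences in Hilbert space. The versions known to us all retain uniform convexity. In contrast, Edelstein and O'Brien [8] obtained weak convergence for a single averaged mapping of a weakly compact convex set from Opial's condition alone.

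A separable reflexive space need not have an equivalent uniformly convex norm [5]. It always has equivalent norms which are locally uniformly convex (Kadec; see [6]), which are uniformly convex in every direction (Zizler [16]), or which satisfy Opial's condition (van Dulst [7]). One may therefore ask whether these properties can replace uniform convexity in (A), and which spaces have some norm for which (A) holds.

We first show that these properties do not suffice, even together, and even in a uniformly smooth space isomorphic to $\ell_2$ (Theorem 3.3). One explicit pair of mappings defeats (A) for all coefficients with $\sum\alpha_n=\infty$. We next construct on every separable reflexive space an equivalent norm for which the conclusions of (A), (B) and (C) all hold, under the same conditions on the coefficients (Theorem 4.4). Here nonexpansiveness and $P$ refer to the new norm. It satisfies the locally uniform Opial condition of Lin, Tan and Xu [10], which strengthens van Dulst's theorem for reflexive spaces. Lastly, we consider (A) for arbitrary Fejér monotone sequences and weakly compact convex sets. Among separable spaces, $c_0$ turns out to be the exact obstruction to a renorming (Theorem 5.2).

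The closest earlier renorming is that of Odell and Schlumprecht [12], whose argument we adapt for the positive half of Theorem 5.2. Their norm is not designed to satisfy Opial's condition, so Section 4 needs a different family of auxiliary norms. The use of tail projections to obtain Opial's condition is due to van Dulst.

## 2. Preliminaries

All spaces are real, and $\rightharpoonup$ denotes weak convergence. Consider sequences for which $\|x_n\|$, $\|x_n'\|$ and $\|(x_n+x_n')/2\|$ tend to $1$. The space $E$ is *weakly uniformly convex* if this always implies $x_n-x_n'\rightharpoonup0$. It is *locally uniformly convex* if this implies $x_n-x_n'\to0$ whenever $\{x_n'\}$ is constant. It is *uniformly smooth* if $\|\cdot\|^2$ has a Fréchet derivative which is uniformly continuous on bounded sets. It satisfies *Opial's condition* if $\liminf\|x_n\|<\liminf\|x_n+x\|$ whenever $x_n\rightharpoonup0$ and $x\ne0$.

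Two further conditions involve the inequality
$$\limsup_{n\to\infty}\,\limsup_{m\to\infty}\|x_m+v_n\|\le\limsup_{m\to\infty}\|x_m\|.\tag{2.1}$$
The *locally uniform Opial condition* [10], which we take in its form with upper limits, says that (2.1) and $x_m\rightharpoonup0$ imply $v_n\to0$. We say that $E$ satisfies *condition* (K) if (2.1), with $\{x_m\}$ bounded and $v_n\rightharpoonup0$, implies $v_n\to0$.

A sequence $\{x_n\}$ is *Fejér monotone* with respect to $F$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in F$. We then put
$$r(z)=\lim_n\|x_n-z\|\qquad(z\in F).$$
The iterates (1.1) are Fejér monotone with respect to $F(S)\cap F(T)$, and this set is closed and convex when $E$ is strictly convex.

**Lemma 2.1.** *Let $F$ be a nonempty closed convex set in a strictly convex Banach space $E$, where $E$ is reflexive or $F$ is weakly compact. Let $\{x_n\}$ be Fejér monotone with respect to $F$, and suppose that $r$ has at most one minimizer. Then $r$ has a minimizer $z$, and $Px_n\rightharpoonup z$. If $E$ satisfies* (K), *then $Px_n\to z$.*

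**Proof.** For $y\in F$ we have $r(Px_n)\le\|x_n-Px_n\|\le\|x_n-y\|$. Hence $\{Px_n\}$ is bounded and $r(Px_n)\to\inf_Fr$. Since $r$ is convex and continuous, every weak subsequential limit of $\{Px_n\}$ minimizes $r$. Weak compactness gives the first assertion. For the second, apply (K) to $\{x_m-z\}$ and $v_n=z-Px_n$. ∎

Let $(E,|\cdot|)$ be a separable Banach space, and let $\mathcal P$ be a countable family of continuous seminorms containing an equivalent norm. Choose $w_p>0$ with $\sum_pw_p\sup_{|x|\le1}p(x)^2<\infty$, and a bounded sequence $\{f_i\}\subset E^*$ which separates points. We call the equivalent norm
$$\|x\|^2=\sum_{p\in\mathcal P}w_p\,p(x)^2+\sum_{i\ge1}2^{-i}f_i(x)^2\tag{2.2}$$
a norm *generated by* $\mathcal P$. Both series converge uniformly on bounded sets. As in [16], the second series gives
$$\Big\|\frac{u+v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2-\frac14\sum_i2^{-i}f_i(u-v)^2.\tag{2.3}$$
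So the norm is strictly convex, and the function $r$ of Lemma 2.1 has at most one minimizer.

**Lemma 2.2.** *Let the norm be generated by $\mathcal P$. Suppose that $\{x_m\}$ is bounded, $v_n\rightharpoonup0$ and* (2.1) *holds. Then, along a subsequence of $\{x_m\}$, the limits $\tau_p(v)=\lim_mp(x_m+v)$ exist for all $p\in\mathcal P$ and $v\in E$, and $\tau_p(v_n)\to\tau_p(0)$ for every $p\in\mathcal P$.*

**Proof.** Regard the seminorms $|f_i|$ as further members of $\mathcal P$, with weights $2^{-i}$. Take a subsequence along which $\|x_m\|$ tends to its upper limit. By separability and a diagonal argument, we may assume that all the limits $\tau_p(v)$ exist. Then (2.1) gives
$$\limsup_n\sum_pw_p\tau_p(v_n)^2\le\sum_pw_p\tau_p(0)^2.$$
Each $\tau_p$ is convex and continuous, so $\liminf_n\tau_p(v_n)\ge\tau_p(0)$. If $\limsup_n\tau_p(v_n)>\tau_p(0)$ for some $p$, Fatou's lemma along a subsequence would contradict the displayed inequality. ∎

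Three known results are needed in Section 5. The first is [12, Lemma 2.1]. The second is due to Maurey [11] and Rosenthal [13], and we quote it from [12, Section 2]. The third is due to Bessaga and Pełczyński [3].

**Lemma 2.3.** *Let $(X,|\cdot|)$ be a separable Banach space.*

(i) *For each $c\in X$, the function $p_c(x)=\big|\,|x|c+x\big|+\big|\,|x|c-x\big|$ is an equivalent norm.*

(ii) *If $X$ contains an isomorphic copy of $c_0$, there are unit vectors $u_n$ such that*
$$\lim_m\lim_n|y+\xi u_m+\eta u_n|=\lim_m|y+u_m|$$
*whenever $y\in X$ and $\max\{|\xi|,|\eta|\}=1$.*

(iii) *If $X$ contains no isomorphic copy of $c_0$, then every series in $X$ whose finite subsums form a bounded set converges.*

## 3. A divergence theorem in $\ell_2$

In this section $|\cdot|$ is the usual norm of $\ell_2$, and $R_j$ is the projection onto the first $j$ coordinates. Put $\varepsilon_j=10^{-4j}$ and define $V:\ell_2\to\ell_2$ by
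$$(Vg)_j=\big((1-\varepsilon_j)g_j^2+\varepsilon_{j-1}g_{j-1}^2\big)^{1/2}\qquad(j\ge1,\ g_0=0).$$
Then $|R_jVg|^2=|R_jg|^2-\varepsilon_jg_j^2$. Hence $|Vg|=|g|$, and $0$ is the only fixed point of $V$. The triangle inequality in the plane gives $|(Vg)_j-(Vg')_j|\le(V(g-g'))_j$, and therefore
$$|Vg-Vg'|\le|g-g'|,\qquad|R_j(Vg-Vg')|\le|R_j(g-g')|.\tag{3.1}$$

The next lemma shows that the averaged iterates of $V$ converge only weakly. The first mapping with this behavior was found by Genel and Lindenstrauss [9]. We use $V$ because we also need the second inequality in (3.1).

**Lemma 3.1.** *Let $\alpha_n\in[0,1]$ and suppose that $\sigma_n=\sum_{m<n}\alpha_m\to\infty$. Put $g^1=(1,0,0,\dots)$ and $g^{n+1}=(1-\alpha_n)g^n+\alpha_nVg^n$. Then, for all $n$ and $j$,*
$$|R_jg^n|\le\sqrt2\,e^{-\varepsilon_j\sigma_n/4},\qquad\tfrac12\le|g^n|^2\le1.$$

**Proof.** Clearly $g^n$ has nonnegative coordinates and $|g^n|\le1$. Fix $j$. For $i\le j$ put $c_i=\sum_{l=i}^j\varepsilon_j/\varepsilon_l\in[1,2]$, and define a seminorm by $q(g)^2=\sum_{i\le j}c_ig_i^2$. With $c_{j+1}=0$ we have $\varepsilon_i(c_i-c_{i+1})=\varepsilon_j$, so
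$$q(Vg)^2=q(g)^2-\varepsilon_j|R_jg|^2\le(1-\varepsilon_j/2)\,q(g)^2.$$
Thus $q(g^{n+1})\le(1-\alpha_n\varepsilon_j/4)\,q(g^n)$. Since $q(g^1)\le\sqrt2$, this gives the first estimate. By telescoping, it also gives
$$\sum_n\alpha_n\varepsilon_jg^n_j\le4\sqrt2<6.\tag{3.2}$$

Put $d^n=Vg^n-g^n$. The definition of $V$ yields
$$-\varepsilon_jg_j^n\le d_j^n\le\sqrt{\varepsilon_{j-1}}\,g^n_{j-1}.$$
By (3.2), the decreases of the sequence $\{g_j^n\}_n$ add up to at most $6$. This sequence is nonnegative and tends to $0$, so its increases also add up to at most $6$. Hence $\sum_n\alpha_n|d_j^n|\le12$. Moreover $|d_1^n|\le\varepsilon_1$, and $|d_j^n|\le\sqrt{\varepsilon_{j-1}}$ for $j\ge2$. Therefore
$$\sum_n\alpha_n|d^n|^2\le12\Big(10^{-4}+\frac1{99}\Big)<\frac12.$$
Since $|Vg^n|=|g^n|$, we have $|g^{n+1}|^2=|g^n|^2-\alpha_n(1-\alpha_n)|d^n|^2$, and the lower bound follows. ∎

The norm is built from two functions. For $A,B\ge0$ put
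$$\mu(A,B)=\int_1^2\max\{A,tB\}\,dt.$$
This function is convex, positively homogeneous and nondecreasing in each variable, and $\max\{A,B\}\le\mu\le2\max\{A,B\}$. It is continuously differentiable away from the origin, with $0\le\partial_A\mu\le1$ and $0\le\partial_B\mu\le3/2$. Further,
$$\partial_B\mu=0\ \text{ if }B<A/2,\qquad\partial_B\mu>0\ \text{ if }B>A/2.\tag{3.3}$$

Next define a smooth, strictly convex norm $\omega$ on $\mathbb R^2$ by
$$\omega(s,t)^4=2(s+t)^4+(s-2t)^4=3s^4+t^2(36s^2-24st+18t^2).$$
We have $\omega(s,0)\le\omega(s,t)$, so convexity gives
$$\omega(s,\lambda t)\le\omega(s,t)\qquad(0\le\lambda\le1).\tag{3.4}$$
Since $\partial_s(\omega^2)(0,t)=-2\sqrt2\,t$, there is $\rho\in(0,1/28)$ such that
$$\partial_s(\omega^2)(s,t)\le-1\qquad(|s|\le\rho,\ \tfrac12\le t\le1).\tag{3.5}$$

For $x=(y,g,h)$ in $E=\ell_2\times\ell_2\times\ell_2$, put
$$\|x\|^2=|g|^2+|h|^2+\sum_{j\ge1}8^{-j}\mu\big(|g|^2,\,|y|^2+|R_jg|^2\big)+\sum_{k\ge1}8^{-k}\omega(y_k,2^kh_k)^2.\tag{3.6}$$
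The right side is convex, even, homogeneous of degree two and comparable to $|y|^2+|g|^2+|h|^2$. So it defines a norm equivalent to the Hilbert norm. Both series converge uniformly on bounded sets.

**Lemma 3.2.** *The norm* (3.6) *is weakly uniformly convex, locally uniformly convex and uniformly smooth, and it satisfies Opial's condition.*

**Proof.** Let $x_n=(y^n,g^n,h^n)$ and $\bar x_n=(\bar y^n,\bar g^n,\bar h^n)$ be such that $\|x_n\|$, $\|\bar x_n\|$ and $\|(x_n+\bar x_n)/2\|$ tend to $1$. Each summand $\varphi$ of (3.6) is convex, so
$$\tfrac12\varphi(x_n)+\tfrac12\varphi(\bar x_n)-\varphi\big(\tfrac12(x_n+\bar x_n)\big)\to0.$$
Thus $g^n-\bar g^n\to0$ and $h^n-\bar h^n\to0$. Strict convexity of $\omega^2$ gives $y_k^n-\bar y_k^n\to0$ for each $k$. Hence $x_n-\bar x_n\rightharpoonup0$.

Suppose in addition that $\bar x_n=(y,g,h)$ is constant. Take any subsequence along which $|y^n-y|^2$ has a limit $s$. Then $|y^n|^2\to|y|^2+s$. Passing to the limit in (3.6) and using the monotonicity of $\mu$, we find
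$$\mu\big(|g|^2,|y|^2+|R_jg|^2+s\big)=\mu\big(|g|^2,|y|^2+|R_jg|^2\big)$$
for every $j$. For large $j$ we have $|R_jg|^2\ge|g|^2/2$, so (3.3) forces $s=0$. This proves local uniform convexity.

Write $A=|g|^2$ and $B_j=|y|^2+|R_jg|^2$. The gradient of $x\mapsto\mu(A,B_j)$ is $\partial_A\mu\,\nabla A+\partial_B\mu\,\nabla B_j$, and it is $0$ where $A=B_j=0$. Its length is at most $5\sqrt{A+B_j}$, and it is uniformly continuous on each bounded set on which $A+B_j$ is bounded away from $0$. It is therefore uniformly continuous on every bounded set. On a bounded set, the gradient of $8^{-k}\omega(y_k,2^kh_k)^2$ is uniformly continuous and of size $O(2^{-k})$. So both differentiated series converge uniformly on bounded sets, and the norm is uniformly smooth.

Finally, let $x_n\rightharpoonup0$ and $x=(y,g,h)\ne0$. Every continuous quadratic form $\psi$ satisfies $\psi(x_n+x)=\psi(x_n)+\psi(x)+o(1)$. Since $\mu$ is Lipschitz and nondecreasing,
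$$\liminf_n\big(\|x_n+x\|^2-\|x_n\|^2\big)\ge|g|^2+|h|^2+\sum_k8^{-k}\omega(y_k,2^kh_k)^2>0.$$
This gives Opial's condition. ∎

With these two lemmas we obtain the counterexample to (A).

**Theorem 3.3.** *There is a Banach space $E$, isomorphic to $\ell_2$, which is locally uniformly convex, weakly uniformly convex and uniformly smooth and satisfies Opial's condition, together with nonexpansive mappings $S,T:E\to E$ and a point $x_1$, such that $F(S)\cap F(T)$ is a closed subspace and the following holds. For all $\alpha_n,\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$, the iterates* (1.1) *satisfy*
$$x_n\rightharpoonup0,\qquad Px_n\rightharpoonup0,\qquad\liminf_n\|Px_n\|>0.$$
*In particular, no subsequence of $\{Px_n\}$ converges strongly.*

**Proof.** Use the norm (3.6). Let $T$ be the identity and put
$$S(y,g,h)=\big(y,\ Vg,\ ((1-\varepsilon_k)h_k)_k\big).$$
By (3.1) and (3.4), no summand of (3.6) is larger at $Sx-Sx'$ than at $x-x'$. So $S$ is nonexpansive. Its fixed point set is $\ell_2\times\{0\}\times\{0\}$.

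Take $x_1=(0,g^1,(2^{-k})_k)$. Then $x_n=(0,g^n,h^n)$, where $g^n$ is as in Lemma 3.1 and
$$1-\varepsilon_k\sigma_n\le2^kh_k^n=\prod_{m<n}(1-\alpha_m\varepsilon_k)\le e^{-\varepsilon_k\sigma_n}.$$
Hence $x_n\rightharpoonup0$. By Opial's condition, $0$ is the only minimizer of $r$, and Lemma 2.1 gives $Px_n\rightharpoonup0$.

Write $Px_n=(-y^n,0,0)$, so that $y^n$ minimizes $y\mapsto\|(y,g^n,h^n)\|^2$. Let $k$ be the least positive integer with $\varepsilon_k\sigma_n\le1/2$, and let $n$ be so large that $k\ge3$. Then $2^kh_k^n\in[1/2,1]$. For $j\le k-2$ we have $\varepsilon_j\sigma_n>5000$, so $|R_jg^n|^2<1/8$.

Suppose that $|y^n|\le\rho$. For $j\le k-2$ we then have
$$|y^n|^2+|R_jg^n|^2<\tfrac14\le\tfrac12|g^n|^2.$$
By (3.3), these indices contribute nothing to the derivative of the first series with respect to $y_k$. The derivative of the whole expression vanishes at $y^n$, so (3.5) gives
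$$0\le3\rho\sum_{j\ge k-1}8^{-j}-8^{-k}\le(28\rho-1)8^{-k}<0.$$
This is impossible. Hence $|y^n|>\rho$ for all large $n$. ∎

## 4. Convergence theorems in reflexive spaces

Let $E$ be a separable reflexive space. By the Banach–Mazur theorem we may regard it as a subspace of $Z=C[0,1]$. Fix a Schauder basis of $Z$. For an interval $J$ of positive integers let $\Pi_J$ be the coordinate projection, and put $Q_k=\Pi_{(k,\infty)}$ for $k\ge0$. We give $Z$ the equivalent norm $|x|=\sup_J\|\Pi_Jx\|_\infty$, in which every $\Pi_J$ has norm at most $1$. Let $B_E$ and $B_Z$ be the closed unit balls for this norm.

Let $\varepsilon>0$ be rational, and let $\mathcal J$ be a finite, possibly empty, family of finite intervals. Define $W(\mathcal J,\varepsilon)$ to be the set of all finite convex combinations $\sum_st_sQ_{k_s}z_s$, with $z_s\in B_E$ and $k_s\ge0$, such that
$$\sum_st_s|\Pi_Jz_s|\ge\varepsilon\qquad\text{for every }J\in\mathcal J.\tag{4.1}$$
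This is a convex symmetric subset of $B_Z$. Condition (4.1) concerns the vectors $z_s$ before they are truncated, so every $Q_k$ maps $W(\mathcal J,\varepsilon)$ into itself.

When $W(\mathcal J,\varepsilon)$ is nonempty, let $N_{\mathcal J,\varepsilon}$ be the Minkowski functional of $W(\mathcal J,\varepsilon)+\varepsilon B_Z$. These functionals form a countable family $\mathcal N$ of equivalent norms on $Z$, and $N(Q_kx)\le N(x)$ for every $N\in\mathcal N$. In this section $\|\cdot\|$ denotes a norm on $E$ generated, as in (2.2), by
$$\mathcal P=\{N\circ Q_k:\ N\in\mathcal N,\ k\ge0\}.$$

Let $u\in E$ and $u_m\rightharpoonup0$. Since $u_m-Q_ku_m\to0$, we have
$$\limsup_m\big|N(Q_k(u+u_m))-N(u_m)\big|\le N(Q_ku).\tag{4.2}$$
For $l\ge k$ we have $N\circ Q_k\ge N\circ Q_l$, and $N(Q_lu)\to0$ as $l\to\infty$. Applying (4.2) with $l$ in place of $k$, we obtain
$$\liminf_m\big(p(u+u_m)-p(u_m)\big)\ge0\qquad(p\in\mathcal P).\tag{4.3}$$

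The following lemma is the reason for the choice of $\mathcal N$.

**Lemma 4.1.** *Let $u_m\rightharpoonup0$ and $v_n\rightharpoonup0$ in $E$. If*
$$\limsup_n\limsup_mN(u_m+v_n)\le\limsup_mN(u_m)\qquad\text{for every }N\in\mathcal N,$$
*then $v_n\to0$.*

**Proof.** Suppose not. After multiplying both sequences by one constant and passing to a subsequence of $\{v_n\}$, we may assume that $|u_m|\le1/2$ and $|v_n|>3\varepsilon$ for a rational $\varepsilon>0$. Call $\mathcal J$ *good* if $W(\mathcal J,\varepsilon)$ is nonempty and $\limsup_mN_{\mathcal J,\varepsilon}(u_m)<1$. The empty family is good, since $B_E\subset W(\emptyset,\varepsilon)$.

We claim that if $\mathcal J$ is good and $k\ge0$, then $\mathcal J'=\mathcal J\cup\{J\}$ is good for some interval $J=(k,l]$. By the hypothesis, and since $v_n-Q_kv_n\to0$, there are $v=v_n$ and $\theta\in(0,1)$ with
$$\limsup_mN_{\mathcal J,\varepsilon}(u_m+v)<\theta,\qquad|Q_kv|>2\varepsilon.$$
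Choose $J=(k,l]$ with $|\Pi_Jv|>2\varepsilon$. For each large $m$ we have $|\Pi_J(u_m+v)|>2\varepsilon$ and a representation
$$\theta^{-1}(u_m+v)=\sum_st_sQ_{k_s}z_s+\varepsilon e,\qquad e\in B_Z,$$
in which (4.1) holds for $\mathcal J$. Applying $\Pi_J$, which commutes with each $Q_{k_s}$, gives
$$\sum_st_s|\Pi_Jz_s|\ge\Big|\Pi_J\sum_st_sQ_{k_s}z_s\Big|\ge\frac{2\varepsilon}\theta-\varepsilon>\varepsilon.$$
So the same representation is admissible for $\mathcal J'$. Thus $W(\mathcal J',\varepsilon)$ is nonempty and $N_{\mathcal J',\varepsilon}(u_m+v)\le\theta$ for large $m$. By (4.3), $\limsup_mN_{\mathcal J',\varepsilon}(u_m)\le\theta$, which proves the claim.

Consequently there are finite intervals $J_1,J_2,\dots$ with $\min J_i\to\infty$ such that $W(\{J_1,\dots,J_q\},\varepsilon)$ is nonempty for every $q$. Give $B_E$ its weak topology, in which it is compact. The functions $\varphi_i(z)=|\Pi_{J_i}z|$ are continuous on $B_E$, are bounded by $1$, and tend to $0$ pointwise. By dominated convergence, they tend weakly to $0$ in the space of continuous functions on $B_E$. Mazur's theorem gives a convex combination $\varphi$ of some $\varphi_1,\dots,\varphi_q$ with $\varphi<\varepsilon$ on $B_E$. But (4.1) for the family $\{J_1,\dots,J_q\}$ gives $\sum_st_s\varphi(z_s)\ge\varepsilon$, a contradiction. ∎

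**Theorem 4.2.** *On any separable reflexive space, the equivalent norm $\|\cdot\|$ constructed above is strictly convex and satisfies Opial's condition, condition* (K) *and the locally uniform Opial condition. For this norm, $\{Px_n\}$ converges strongly whenever $\{x_n\}$ is Fejér monotone with respect to a nonempty closed convex set and $P$ is the metric projection onto that set.*

**Proof.** Strict convexity follows from (2.3). If $u_m\rightharpoonup0$ and $u\ne0$, then (4.3) gives
$$\liminf_m\big(\|u+u_m\|^2-\|u_m\|^2\big)\ge\sum_i2^{-i}f_i(u)^2>0.\tag{4.4}$$
This implies Opial's condition.

To prove (K), let $\{x_m\}$ be bounded, let $v_n\rightharpoonup0$, and assume (2.1). Pass to the subsequence of Lemma 2.2, and then to a further subsequence for which $x_m=u+u_m$ with $u_m\rightharpoonup0$. For $p=N\circ Q_k$ and $v\in E$,
$$|p(x_m+v)-N(u_m+v)|\le N(Q_ku)+N(u_m-Q_ku_m)+N(v-Q_kv).$$
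Use this with $v=v_n$ and with $v=0$. Since $\tau_p(v_n)\to\tau_p(0)$, we get
$$\limsup_n\limsup_mN(u_m+v_n)\le\tau_p(0)+N(Q_ku)\le\limsup_mN(u_m)+2N(Q_ku).$$
Letting $k\to\infty$ and applying Lemma 4.1, we obtain $v_n\to0$.

Now suppose that $x_m\rightharpoonup0$ and that an arbitrary sequence $\{v_n\}$ satisfies (2.1). Then $\{v_n\}$ is bounded. By (4.4), the continuous convex function $v\mapsto\limsup_m\|x_m+v\|$ has $0$ as its only minimizer. So $v_n\rightharpoonup0$, and (K) gives $v_n\to0$. This is the locally uniform Opial condition. The last assertion follows from Lemma 2.1 and (2.3). ∎

To treat the iterates themselves, we write $u_n\sim u_n'$ for bounded sequences such that $u_n-u_n'\rightharpoonup0$ and $p(u_n)-p(u_n')\to0$ for every $p\in\mathcal P$. This is an equivalence relation.

**Lemma 4.3.** (i) *Let $\{u_n\}$ be bounded, let $\|v_n\|\le\|u_n\|$ and $0\le t_n\le b<1$, and put $z_n=(1-t_n)u_n+t_nv_n$. If $\|u_n\|-\|z_n\|\to0$, then $z_n\sim u_n$. If also $\inf t_n>0$, then $v_n\sim u_n$.*

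(ii) *Let $U$ be a nonexpansive self-mapping of a closed convex set $C$. If $u_n\in C$, $u_n\rightharpoonup u$ and $Uu_n\sim u_n$, then $Uu=u$.*

**Proof.** (i) For a convex function $\varphi$ put
$$\Delta_n(\varphi)=(1-t_n)\varphi(u_n)+t_n\varphi(v_n)-\varphi(z_n)\ge0.$$
The assumptions give $\Delta_n(\|\cdot\|^2)\to0$, and hence $\Delta_n(p^2)\to0$ and $\Delta_n(f_i^2)\to0$. Also
$$\Delta_n(p^2)\ge t_n(1-t_n)\big(p(u_n)-p(v_n)\big)^2,\qquad\Delta_n(f_i^2)=t_n(1-t_n)f_i(u_n-v_n)^2.$$
Thus $t_n(p(u_n)-p(v_n))\to0$ and $t_nf_i(u_n-v_n)\to0$. Since $E$ is reflexive and $\{f_i\}$ separates points, $t_n(u_n-v_n)\rightharpoonup0$. Finally,
$$p(z_n)^2-p(u_n)^2=t_n\big(p(v_n)^2-p(u_n)^2\big)-\Delta_n(p^2)\to0.$$
Both assertions follow.

(ii) We have $Uu_n\rightharpoonup u$. Apply (4.2) to $\{u_n-u\}$ and to $\{Uu_n-u\}$. Since $N(Q_ku_n)-N(Q_kUu_n)\to0$, we obtain
$$\limsup_n|N(u_n-u)-N(Uu_n-u)|\le2N(Q_ku)$$
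for every $k$, so the left side is $0$. On weakly null sequences, $N\circ Q_k$ and $N$ differ by $o(1)$, and each $f_i$ tends to $0$. Hence $\|u_n-u\|-\|Uu_n-u\|\to0$, and
$$\|Uu_n-Uu\|\le\|u_n-u\|=\|Uu_n-u\|+o(1).$$
Opial's condition now gives $Uu=u$. ∎

We can now extend (A), (B) and (C). Part (iii) below covers the coefficient ranges of the theorem of Takahashi and Kim recalled in [15, Theorem 3.2].

**Theorem 4.4.** *Every separable reflexive Banach space has an equivalent strictly convex norm with the following property. Let $S,T$ be self-mappings of a nonempty closed convex set, nonexpansive for this norm, with $F=F(S)\cap F(T)\ne\emptyset$. Let $\{x_n\}$ be given by* (1.1), *and let $0<a<b<1$.*

(i) *For arbitrary $\alpha_n,\beta_n\in[0,1]$, the sequence $\{Px_n\}$ converges strongly to a point $z\in F$.*

(ii) *If $\alpha_n,\beta_n\in[a,b]$, then $x_n\rightharpoonup z$.*

(iii) *If $S=T$, then $x_n\rightharpoonup z$ also when all the pairs $(\alpha_n,\beta_n)$ lie in $[a,b]\times[0,b]$, or all lie in $[a,1]\times[a,b]$.*

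**Proof.** Use the norm of Theorem 4.2. Then (i) holds, and $z$ is the minimizer of $r$ on $F$.

For (ii) and (iii), translate so that $0\in F$, and put $y_n=(1-\beta_n)x_n+\beta_nTx_n$. Then $\|Tx_n\|\le\|x_n\|$ and $\|Sy_n\|\le\|y_n\|\le\|x_n\|$. In every case $\alpha_n\ge a$ and $\beta_n\le b$, so
$$0\le a(\|x_n\|-\|y_n\|)\le\|x_n\|-\|x_{n+1}\|\to0.$$
Lemma 4.3(i) gives $y_n\sim x_n$. It gives $Tx_n\sim x_n$ when all $\beta_n\ge a$. Applied to $x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n$, it gives $Sy_n\sim x_n\sim y_n$ when all $\alpha_n\le b$.

Let $u$ be a weak subsequential limit of $\{x_n\}$. By Lemma 4.3(ii), $Tu=u$ when all $\beta_n\ge a$, and $Su=u$ when all $\alpha_n\le b$. So $u\in F$ in each case. Opial's condition shows that $u$ minimizes $r$ on $F$, that is, $u=z$. Since $\{x_n\}$ is bounded and $E$ is reflexive, $x_n\rightharpoonup z$. ∎

## 5. Divergence and convergence theorems for Fejér monotone sequences

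By James's theorem, a nonreflexive space has, in every equivalent norm, a closed convex set onto which the metric projection is not defined. We therefore turn to weakly compact convex sets. The first theorem gives an obstruction which no renorming removes. It concerns Fejér monotone sequences, and we do not assert that the sequence constructed is of the form (1.1).

**Theorem 5.1.** *Let $E$ be a strictly convex Banach space containing an isomorphic copy of $c_0$. Then there are a nonempty weakly compact convex set $F$ and a weakly null sequence $\{x_m\}$, Fejér monotone with respect to $F$, such that $Px_m\rightharpoonup0$ and $\|Px_m\|\to1/4$.*

**Proof.** Apply Lemma 2.3(ii) to a subspace $X$ isomorphic to $c_0$, with the norm of $E$. Put
$$\Theta(y,s)=\lim_n\|y+su_n\|\qquad(y\in X,\ s\ge0).$$
This function is convex, and the case $(\xi,\eta)=(0,-1)$ of the lemma shows that it is even in $y$. Hence $\Theta(y,s)\ge\Theta(0,s)=s$. By scaling, the lemma also gives
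$$\lim_m\Theta(y+\xi u_m,s)=\Theta(y,\max\{|\xi|,s\}).$$
The functions involved are uniformly Lipschitz, so the convergence is uniform on compact sets of $(y,\xi,s)$. Choosing a subsequence inductively, we may assume that
$$\big|\Theta(y+\xi_iu_i,s)-\Theta(y,\max\{|\xi_i|,s\})\big|\le8^{-i-1}$$
whenever $y=\sum_{l<i}\xi_lu_l$ and $|\xi_1|,\dots,|\xi_i|,s\in[0,2]$. Start from $\|x\|=\Theta(x,0)$ and remove the terms of a finite sum one at a time, beginning with the last. This gives
$$\Big|\,\Big\|\sum_l\xi_lu_l\Big\|-\Theta\Big(\sum_{l\le2m-2}\xi_lu_l,\ \max_{l\ge2m-1}|\xi_l|\Big)\Big|\le16^{-m}\tag{5.1}$$
when all $|\xi_l|\le2$. By continuity, (5.1) also holds for absolutely summable coefficients bounded by $2$. The case $m=1$ shows that all finite sums $\sum\pm u_l$ are uniformly bounded, so $u_l\rightharpoonup0$.

Put
$$v_m=\tfrac14u_{2m-1}+4^{-m}u_{2m},\qquad x_m=(1+4^{1-m})u_{2m},$$
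$$F=\Big\{\sum_nt_nv_n:\ t_n\ge0,\ \sum_nt_n\le1\Big\}.$$
Both sequences are weakly null, and $\|v_m\|\le1/2$. The mapping $(t_n)\mapsto\sum t_nv_n$ is weak\*-to-weak continuous on $\ell_1$, so the convex set $F$ is weakly compact.

Let $z=\sum t_nv_n\in F$ and put $s_n=1+(4-t_n)4^{-n}$. Fix $m$ and put $y=\sum_{n<m}t_nv_n$. By (5.1),
$$\big|\,\|x_m-z\|-\Theta(y,s_m)\big|\le16^{-m},\qquad\big|\,\|x_{m+1}-z\|-\Theta(y,s_{m+1})\big|\le16^{-m}.\tag{5.2}$$
On $[1,\infty)$ the convex function $\Theta(y,\cdot)$ has slope at least $\Theta(y,1)-\Theta(y,0)\ge1-\|y\|\ge1/2$. Since $s_m-s_{m+1}\ge2\cdot4^{-m}$, we obtain
$$\|x_m-z\|-\|x_{m+1}-z\|\ge4^{-m}-2\cdot16^{-m}>0.$$
So $\{x_m\}$ is Fejér monotone.

Now take $z=Px_m$. Applying (5.2) to this point and to $v_m$ gives
$$1+(4-t_m)4^{-m}-16^{-m}\le\|x_m-Px_m\|\le\|x_m-v_m\|\le1+3\cdot4^{-m}+16^{-m}.$$
Hence $\|Px_m-v_m\|\le1-t_m\le2\cdot4^{-m}$. Therefore $Px_m-\frac14u_{2m-1}\to0$, which proves the theorem. ∎

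We conclude by showing that separable spaces present no other obstruction. The proof that (i) implies (ii) follows the idea of [12, Lemma 2.5], with two sequences in place of one.

**Theorem 5.2.** *For a separable Banach space $E$, the following are equivalent:*

(i) *$E$ contains no isomorphic copy of $c_0$;*

(ii) *$E$ has an equivalent strictly convex norm for which $\{Px_n\}$ converges strongly whenever $\{x_n\}$ is Fejér monotone with respect to a nonempty weakly compact convex set and $P$ is the metric projection onto that set.*

**Proof.** Theorem 5.1 shows that (ii) implies (i). Assume (i), and let $|\cdot|$ be the given norm. Take a countable dense set $D$ containing $0$, and let $\|\cdot\|$ be generated by the norms $p_c$, $c\in D$, of Lemma 2.3(i). By Lemma 2.1 and (2.3), it suffices to prove (K).

Let $\{x_m\}$ be bounded, let $v_n\rightharpoonup0$, and assume (2.1). Pass to the subsequence of Lemma 2.2. Since $p_0=2|\cdot|$, the limit $\tau(v)=\lim_m|x_m+v|$ exists, and $\tau(v_n)\to d=\tau(0)$. If $d=0$, then $\tau(v)=|v|$ and we are done.

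Let $d>0$. We have
$$\tau_{p_c}(v)=\tau\big(v+\tau(v)c\big)+\tau\big(v-\tau(v)c\big),$$
and $\tau$ is $1$-Lipschitz. So Lemma 2.2 gives
$$\tau(v_n+dc)+\tau(v_n-dc)\to\tau(dc)+\tau(-dc)\qquad(c\in D).$$
Since $\tau$ is weakly lower semicontinuous, the two terms converge separately. By density, $\tau(y+v_n)\to\tau(y)$ for all $y\in E$.

If $v_n\not\to0$, we can therefore choose $n_1<n_2<\cdots$ inductively so that $\inf_i|v_{n_i}|>0$ and $\tau(\sum_{i\in A}v_{n_i})<d+1$ for every finite set $A$. Then $|\sum_{i\in A}v_{n_i}|\le2d+1$ for every finite $A$. By Lemma 2.3(iii) the series $\sum_iv_{n_i}$ converges, which is impossible. ∎

In particular, every separable Banach space without a copy of $c_0$, such as $L^1[0,1]$, has an equivalent norm for which (A) holds on all weakly compact convex sets $C$. By Lemma 2.3(ii), no space containing $c_0$ satisfies the locally uniform Opial condition. We do not know whether every separable space without a copy of $c_0$ has an equivalent norm satisfying it.
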